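\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Zero-Inflated Binary Regression with Shared Design and a General Link: Counterexamples and Sharp Support Conditions for Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In zero-inflated binary regression with shared design, the success probability is $F(\beta^\top x)F(\gamma^\top x)$ for a known link $F$.
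Tomo, Eguchi and Yoneoka proved identifiability up to exchange of $\beta$ and $\gamma$ for the logistic link, and suggested that their result may extend to real analytic links.
We determine how far it extends.
Consider one covariate and unequal slopes.
Whenever the gaps in the covariate support fail to shrink to zero in at least one tail, we construct a smooth link, with any prescribed finite number of moments, under which the model is not identifiable up to exchange.
This is sharp: if the gaps shrink to zero in both tails, identifiability holds for every continuous strictly increasing link with a polynomially bounded upper tail.
For the same class of links, we find the exact support conditions for identifying the slopes and their signs.
Without a tail condition, gaps of size $o(1/\log|u|)$ at the covariate value $u$ suffice, and an analytic counterexample exists with gaps of size $O(1/\log|u|)$.
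It follows that the suggested extension holds for every analytic link and in every dimension, under the original support condition, if the two components have different coefficients on the continuous covariates.
For equal non-zero slopes, the log-log link is a counterexample on the whole real line. Up to location and scale, it is the only such link with $1-F$ log-concave.
\end{abstract}

\section{Introduction}

Zero-inflated regression describes responses that are forced to be zero in an unobserved part of the population \citep{hall2000,diop2011}.
For a binary response, the success probability is then the product of two factors, one for the event and one for not being a structural zero.
The same product arises in partial observability models with independent errors \citep{poirier1980} and in positive-unlabeled learning \citep{furmanczyk2023}.
If both factors use the same link and the same covariates, the best one can hope for is to recover the two coefficient vectors as an unordered pair.

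For the logistic link, \citet{furmanczyk2023} obtained this conclusion for covariates ranging over a whole Euclidean space.
\citet{tomo2026a,tomo2026b} obtained it for supports with an interior and for mixed continuous and discrete supports.
Their proof expands the reciprocal of the success probability into exponentials, so it is specific to the logistic function.
\citet[Section~6]{tomo2026a} raise the question of other links, name the probit and complementary log-log links, and suggest real analytic links as a class to which the result might extend.

Analyticity carries an identity from an open set to the whole space, but it does not explain why the identity should have only the trivial solutions.
We show that monotonicity of the link forces this when the slopes differ, through a conflict between the two tails of the link.
The conflict is visible only if the support is dense enough far from the origin.
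This leads to the question studied here: which supports identify the model for every link?

We make three contributions.
First, for one covariate, we construct a non-identifiable smooth link for every support whose gaps do not vanish at infinity, and we give corresponding counterexamples for the slopes and for their signs.
Second, for unequal slopes and links with a polynomially bounded upper tail, we prove that no other support admits a counterexample.
We also show that the critical gap size becomes $1/\log|u|$ when the tail condition is removed.
For example, the support $\{\pm n^{\alpha}:n=0,1,2,\ldots\}$, with $\alpha>0$, identifies all pairs with unequal slopes under every link if and only if $\alpha<1$.
Third, we extend the mixed-support theorem of \citet{tomo2026a} to every analytic link, and we show that the logistic result for equal slopes can fail only for links resembling the log-log link.

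Section~\ref{sec:model} sets up the model and reviews what is known.
Section~\ref{sec:counter} states the counterexamples, and Section~\ref{sec:ident} states the matching identifiability results.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain a discussion and a summary.
All proofs are in Appendix~\ref{apx:proofs}.

\section{Shared-Design Model with a General Link}
\label{sec:model}

\subsection{Model Definition}

A \emph{link} is a continuous strictly increasing function $F$ from $\R$ onto $(0,1)$.
It is \emph{smooth} if it is infinitely differentiable with $F'>0$, and \emph{analytic} if it is real analytic on $\R$.
Some results use the following polynomial bound on the upper tail.
\begin{itemize}
\item[(P)] There exists $\kappa>0$ such that $1-F(t)=O(t^{-\kappa})$ as $t\to\infty$.
\end{itemize}
The logistic, probit, complementary log-log, log-log and Cauchy links are analytic and satisfy (P).

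Let $x=(1,\tilde x^\top)^\top\in\R^d$, $\beta=(\beta_0,\beta_{-0}^\top)^\top$ and $\gamma=(\gamma_0,\gamma_{-0}^\top)^\top$.
The shared-design model for a response $y\in\{0,1\}$ is
\begin{align*}
\mathbb{P}(y=1\mid x)=\pi_{\beta,\gamma}(x):=F(\beta^\top x)F(\gamma^\top x),
\end{align*}
where $F$ is known.
We write $[\beta,\gamma]$ for the unordered pair of $\beta$ and $\gamma$.
Two pairs $(\beta,\gamma)$ and $(\beta',\gamma')$ \emph{agree} on $S\subset\R^{d-1}$ if $\pi_{\beta,\gamma}(x)=\pi_{\beta',\gamma'}(x)$ for all $\tilde x\in S$.
If they agree on the support of $\tilde x$, no amount of data distinguishes them.

\subsection{Prior Work on Identifiability}

\citet{diop2011} obtain identifiability from a continuous covariate that enters only one component.
For the shared design, \citet{tomo2026a,tomo2026b} use the two conditions below.
In the second, $\tilde x$ is split into $\tilde x^{(1)}\in\R^r$ and $\tilde x^{(2)}\in\R^s$ with $r\ge1$, and $\beta^{(1)},\gamma^{(1)}$ denote the coefficients of $\tilde x^{(1)}$.
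\begin{itemize}
\item[(C1)] The support of $\tilde x$ includes a nonempty open set $\mathcal U\subset\R^{d-1}$.
\item[(C2)] Some set $\Xi$ of atoms of $\tilde x^{(2)}$ affinely spans $\R^s$, and for each $\xi\in\Xi$ the support of $\tilde x^{(1)}$ given $\tilde x^{(2)}=\xi$ includes a nonempty open set $\mathcal U_\xi\subset\R^r$.
\end{itemize}
For the logistic link, $[\beta,\gamma]$ is identifiable under (C1) if $(\beta_{-0},\gamma_{-0})\ne(0,0)$, and under (C2) if $\beta^{(1)}\ne\gamma^{(1)}$ \citep[Proposition~5.1 and Theorem~5.2]{tomo2026b}.

The results for other links that we know of need additional structure.
\citet{furmanczyk2023} report an extension of their whole-space theorem, as their Theorem~5, under assumptions on the logarithmic derivative $F'/F$.
With one covariate and positive slopes, $\pi_{\beta,\gamma}$ is the distribution function of a maximum of two independent variables.
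\citet{anderson1977} proved uniqueness of such factorizations for families in which the ratio of two different densities tends to zero or infinity in the upper tail, including the normal family.
On the whole line with unequal slopes, our result needs no assumption of either kind.
Linear relations among affine transforms of one function also govern the identifiability of neural networks, and \citet{vlacic2021} showed that analytic functions can satisfy unexpected relations of this type.

\subsection{Gap Conditions on the Support}

Until Section~\ref{sec:several}, we take $x=(1,u)^\top$, $\beta=(\beta_0,\beta_1)^\top$ and $\gamma=(\gamma_0,\gamma_1)^\top$.
The support is a nonempty closed set $S\subset\R$.
It is \emph{locally finite} if it has no accumulation point in $\R$.
We measure its gaps by $\rho_S(u):=\min_{v\in S}|u-v|$ and consider four increasingly strong conditions, with limits taken as $|u|\to\infty$.
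\begin{itemize}
\item[(G1)] $S$ is unbounded above and below.
\item[(G2)] $\rho_S(u)=o(|u|)$.
\item[(G3)] $\rho_S(u)=o(1)$.
\item[(G4)] $\rho_S(u)=o(1/\log|u|)$.
\end{itemize}

\begin{definition}
\label{def:targets}
The \emph{signs}, the \emph{slopes} and the \emph{coefficients} of $(\beta,\gamma)$ are the unordered pairs $[\sgn\beta_1,\sgn\gamma_1]$, $[\beta_1,\gamma_1]$ and $[\beta,\gamma]$.
Such a target is \emph{identifiable on $S$ under $F$} if it has the same value at $(\beta,\gamma)$ and $(\beta',\gamma')$ whenever these pairs agree on $S$ and $\beta_1\ne\gamma_1$.
\end{definition}

Equal slopes are treated separately in Section~\ref{sec:equal}.

\section{Non-Identifiability under Gaps in the Support}
\label{sec:counter}

The main construction applies to every support that violates one of the first three conditions.

\begin{theorem}
\label{thm:counter}
Let $N\ge1$.
In each of the following cases, there exist a smooth link with $F(-t)+1-F(t)=O(t^{-N})$ as $t\to\infty$ and two parameter pairs, each with unequal non-zero slopes, that agree on $S$ and have the stated property.
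\begin{enumerate}
\item[(i)] If (G1) fails, the two pairs have different signs.
\item[(ii)] If (G2) fails, their four slopes are all different.
\item[(iii)] If (G3) fails, they have the same slopes but different coefficients.
\end{enumerate}
If $S$ is locally finite, the link can also be taken to be analytic.
\end{theorem}

The proof is in Appendix~\ref{apx:counter}.
Part (iii) requires very little to be missing from the support.
For instance, it applies to the real line with the intervals $(n!,\,n!+1)$ removed.
Its starting point is the identity
\begin{align*}
F(u)F(2u+4)=F(u+1)F(2u)\quad(u>0)\qquad\text{for}\quad F(t)=\frac{t}{t+2}.
\end{align*}
The difficulty is to keep an identity of this form in the lower tail while making $F$ tend to zero there.
We add a step to $-\log F$ for each gap, and cancel its effect outside the gap by a geometric sequence of smaller steps farther out.

If the upper tail of the link may be arbitrarily heavy, even vanishing gaps can be exploited.

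\begin{theorem}
\label{thm:log}
For every $\eta>0$, there exist a locally finite set $S$ with
\begin{align*}
\limsup_{|u|\to\infty}\rho_S(u)\log|u|\le\eta
\end{align*}
and an analytic link with $F'>0$ under which the coefficients are not identifiable on $S$.
\end{theorem}

The proof is in Appendix~\ref{apx:log}.
On the integers, a simpler construction gives counterexamples close to any smooth link, including the logistic and probit links.

\begin{proposition}
\label{prop:lattice}
For every smooth link $F_0$ and every $\eta>0$, there exists an analytic link $F$ with $F_0(t-\eta)<F(t)<F_0(t+\eta)$ for all $t$, under which the coefficients are not identifiable on $\Z$.
\end{proposition}

The proof is in Appendix~\ref{apx:lattice}.
In this example the competing intercepts differ by less than $\eta$.

\section{Identifiability under a General Link}
\label{sec:ident}

\subsection{One Covariate}

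The next theorem shows that Theorems~\ref{thm:counter} and~\ref{thm:log} are sharp.

\begin{theorem}
\label{thm:ident}
Let $F$ be any link. In the sense of Definition~\ref{def:targets}, the following hold.
\begin{enumerate}
\item[(i)] Under (G1), the signs are identifiable on $S$.
\item[(ii)] Under (G2) and (P), or if $\rho_S$ is bounded, the slopes are identifiable on $S$.
\item[(iii)] Under (G3) and (P), or under (G4), the coefficients are identifiable on $S$.
\end{enumerate}
Parts (i) and (ii) remain true without the restriction $\beta_1\ne\gamma_1$.
\end{theorem}

The proof is in Appendix~\ref{apx:ident}.
Agreement of two pairs means that $-\log F$ has equal increments over two moving intervals.
For positive slopes, divergence of $-\log F$ in the lower tail forces the outer interval to be no longer than the inner one, on a suitable scale.
Its convergence in the upper tail rules this out.
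Table~\ref{tab:summary} collects the resulting thresholds.

\begin{table}[htbp]
\centering
\caption{Conditions for identifiability under every link in a class, for one covariate and unequal slopes.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Target & Links & Condition on $S$ & Status\\
\midrule
Signs & all & unbounded on both sides & necessary and sufficient\\
Slopes & satisfying (P) & $\rho_S(u)=o(|u|)$ & necessary and sufficient\\
Coefficients & satisfying (P) & $\rho_S(u)=o(1)$ & necessary and sufficient\\
Coefficients & all & $\rho_S(u)=o(1/\log|u|)$ & sufficient; false with $O$ for $o$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Equal Slopes}
\label{sec:equal}

With equal slopes, identifiability can fail on the whole line.
We say that $F$ is of \emph{Gumbel type} if there exist $c,C_1,C_2>0$ such that
\begin{align*}
C_1e^{-ct}\le-\log F(t)\le C_2e^{-ct}\qquad\text{for all }t\in\R.
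\end{align*}

\begin{proposition}
\label{prop:equal}
Call a link \emph{exceptional} if some pair with $\beta_1=\gamma_1\ne0$ agrees on $\R$ with a pair having different coefficients.
\begin{enumerate}
\item[(i)] Every exceptional link is of Gumbel type.
\item[(ii)] A link with $1-F$ log-concave is exceptional if and only if $F(t)=\exp(-Ce^{-ct})$ for some $c,C>0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{apx:equal}.
Thus the log-log link $\exp(-e^{-t})$ is exceptional, while its mirror image, the complementary log-log link $1-\exp(-e^t)$, is not.
The latter is not of Gumbel type, and neither are the logistic, probit and Cauchy links.

\subsection{Several Covariates}
\label{sec:several}

We can now answer the question of \citet{tomo2026a}. Condition (P) is not needed.

\begin{theorem}
\label{thm:analytic}
Let $F$ be an analytic link, and suppose that one of the following holds.
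\begin{enumerate}
\item[(a)] Condition (C2) holds and $\beta^{(1)}\ne\gamma^{(1)}$.
\item[(b)] Condition (C1) holds, $(\beta_{-0},\gamma_{-0})\ne(0,0)$, and $F$ is not of Gumbel type.
\end{enumerate}
Then every pair that agrees with $(\beta,\gamma)$ on the support of $\tilde x$ equals $(\beta,\gamma)$ or $(\gamma,\beta)$.
If $(\beta,\gamma)$ is the true parameter, these are the only maximizers of the expected log-likelihood.
If the open sets in (C1) or (C2) are the whole space, the same conclusions hold without analyticity.
\end{theorem}

For product supports, we obtain an exact characterization.

\begin{corollary}
\label{cor:product}
Let the support be $S_1\times\cdots\times S_{d-1}$, where each $S_j\subset\R$ is nonempty and closed.
Consider identifiability of $[\beta,\gamma]$ at all pairs with $\beta_{-0}\ne\gamma_{-0}$.
\begin{enumerate}
\item[(i)] It holds under every link satisfying (P) if and only if each $S_j$ satisfies (G3).
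\item[(ii)] It holds under every analytic link satisfying (P) if and only if each $S_j$ satisfies (G3) or has an accumulation point in $\R$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{apx:several}.

\section{Discussion}
\label{sec:discussion}

Our results separate the roles of the assumptions in the logistic theory.
For unequal slopes, monotonicity alone gives identifiability on the whole line.
Analyticity is what allows a bounded interval to replace the line, and Theorem~\ref{thm:counter}(i) shows that infinite differentiability cannot do this, even for the signs.

The identifiability theorem is also specific to two factors with a common link.
Let $\Lambda$ be the logistic link.
Since $\Lambda(t)=e^t\Lambda(-t)$, we have
\begin{align*}
\Lambda(u)\Lambda(2u)\Lambda(-3u)=\Lambda(-u)\Lambda(-2u)\Lambda(3u)\qquad(u\in\R),
\end{align*}
so three factors with distinct slopes need not be identifiable up to permutation.
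This is the known symmetry of activation functions that are the sum of an even and a linear function \citep{martinelli2024}.
For the two different analytic links $F_1(t)=\Lambda(t)\Lambda(t+1)$ and $F_2(t)=\Lambda(t/2)$, we have $F_1(u+1)F_2(2u)=F_1(u)F_2(2u+4)$ on $\R$.

Some questions remain open.
The counterexample links depend on the support, and we do not claim that they are symmetric or log-concave.
Narrower classes of links may need weaker support conditions.
Condition (G4) is optimal as a rate, but we have not characterized the individual supports that work for all links without (P).
In several dimensions, our characterization covers product supports only.
Finally, the results concern population identifiability with a known link and give no rates of estimation.

\section{Concluding Remarks}
\label{sec:conclusion}

Under (C2), and with different coefficients on the continuous covariates, the shared-design model is identifiable up to exchange for every analytic link.
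For one covariate and unequal slopes, a support gives this guarantee for all links satisfying (P) exactly when its gaps vanish in both tails.
Without (P), the critical gap size is $1/\log|u|$.

\appendix

\section{Proofs}
\label{apx:proofs}

\subsection{Notation and an Interpolation Lemma}

Put $H:=-\log F$.
Then $F$ is a link if and only if $H$ is a continuous strictly decreasing function from $\R$ onto $(0,\infty)$, and in that case $\{1-F(t)\}/H(t)\to1$ as $t\to\infty$.
For one covariate, write $T_j(u)=a_ju+b_j$, where $T_1,T_2$ are the linear predictors of one pair and $T_3,T_4$ are those of the other.
The pairs agree on $S$ if and only if
\begin{align}
\label{eq:main}
H(T_1(u))+H(T_2(u))=H(T_3(u))+H(T_4(u))\qquad(u\in S).
\end{align}
An invertible affine change of $u$ preserves each of (G1)--(G4) and the identifiability of each target.

We often prescribe $H$ on disjoint closed intervals, with negative derivative and with values in decreasing order, and then join the pieces into a $C^\infty$ function with $H'<0$.
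This is done by extending $H'$ across each intervening interval as a negative $C^\infty$ function with the required integral.

\begin{lemma}
\label{lem:analytic}
Let $H\in C^\infty(\R)$ satisfy $H'<0$, let $E\subset\R$ be locally finite, and let $\delta:\R\to(0,\infty)$ be continuous.
There exists a real analytic $\tilde H$ such that $\tilde H=H$ on $E$, and $\tilde H'<0$ and $|\tilde H-H|\le\delta$ on $\R$.
\end{lemma}

\begin{proof}
There exist entire functions $W$ and $P$, real on $\R$, such that $W$ has simple zeros exactly on $E$ and $P=H$ on $E$ \citep[Chapter~15]{rudin1987}.
The quotient $f:=(H-P)/W$ extends to a $C^\infty$ function on $\R$.
By the approximation theorem of \citet{whitney1934}, for every positive continuous function $\eps$ there exists a real analytic $Q$ with $|Q-f|+|Q'-f'|<\eps$ on $\R$.
Take $\eps=\min\{\delta,|H'|/2\}/(1+|W|+|W'|)$ and $\tilde H:=P+WQ$.
Then $\tilde H-H=W(Q-f)$ vanishes on $E$, and we have $|\tilde H-H|\le\delta$ and $|\tilde H'-H'|\le|H'|/2$.
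\end{proof}

Suppose that a smooth link satisfies \eqref{eq:main} on a locally finite $S$, with non-zero slopes.
Apply the lemma with $E=\bigcup_jT_j(S)$ and any $\delta\le\min\{1,H\}/2$.
Then $e^{-\tilde H}$ is an analytic link with positive derivative that satisfies \eqref{eq:main} and has tails of the same order as $F$.
It therefore suffices to construct smooth links below.

\subsection{Proof of Theorem~\ref{thm:counter}}
\label{apx:counter}

\begin{proof}[Proof of (i)]
After an affine change of $u$, we have $S\subset(-\infty,-2]$.
For $r\ge2$, set
\begin{align*}
H(-r):=r+r^{-N},\qquad H(r):=(1+2^{-N}-3^{-N})\,r^{-N}.
\end{align*}
Both pieces have $H'<0$, because $N<2^{N+1}$, and $H(-2)>2>H(2)$.
Joining them gives a smooth link with the required tails.
For $r\ge2$, we have $H(-r)+H(-2r)=H(-3r)+H(r)$.
Hence $F(u)F(2u)=F(3u)F(-u)$ on $S$.
\end{proof}

For the other two parts, fix $H_0\in C^\infty(\R)$ with $H_0'<0$ and
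\begin{align*}
H_0(t)=t^{-N}\quad(t\ge1),\qquad H_0(t)=3-|t|^{-N}\quad(t\le-1).
\end{align*}
This function is bounded, so it does not yet define a link.

\begin{proof}[Proof of (ii)]
Since $S$ is closed and $S\ne\R$, we may assume that $S\cap[-1,1]=\emptyset$.
As (G2) fails, after a reflection if necessary there exist $\theta>1$ and $1<r_1<r_2<\cdots\to\infty$ with $S\cap[-\theta r_n,-r_n/\theta]=\emptyset$ for all $n$.
Choose distinct $a_1,\ldots,a_4\in[1,\theta]$ such that $a_1^{-N},a_3^{-N},a_4^{-N},a_2^{-N}$ is an arithmetic progression, and put $T_j(u)=a_ju$.
Then $H_0$ satisfies \eqref{eq:main} for $|u|\ge1$.

Let $\psi_n\in C^\infty(\R)$ be non-increasing, equal to $1$ on $(-\infty,-\theta r_n]$ and equal to $0$ on $[-r_n,\infty)$.
For $u\in S$, the four values $\psi_n(a_ju)$ are all $1$ if $u<-\theta r_n$ and all $0$ if $u>-r_n/\theta$.
Therefore the locally finite sum
\begin{align*}
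H:=H_0+\sum_{n\ge1}\theta r_{n+1}\psi_n
\end{align*}
satisfies \eqref{eq:main}.
We have $H'<0$ and $H(t)=t^{-N}$ for $t\ge1$.
For $t\in[-\theta r_{n+1},-\theta r_n]$, we have $H(t)\ge\theta r_{n+1}\ge|t|$.
Thus $e^{-H}$ is a smooth link with the required tails.
\end{proof}

\begin{proof}[Proof of (iii)]
Put $\lambda:=2^{1/N}$ and $B:=\lambda/(\lambda-1)$.
As (G3) fails, $\rho_S$ is bounded away from zero along a sequence tending to $\infty$ or $-\infty$.
After an affine change of $u$ and passage to a subsequence, there are points $0=u_0>u_1>\cdots\to-\infty$ with $u_1<-1$ and
\begin{align}
\label{eq:gaps}
\rho_S(u_n)>B+2\qquad(n\ge0).
\end{align}

We first construct a function that satisfies a dilation equation away from these points.
Let $\psi\in C^\infty(\R)$ be non-increasing, equal to $1$ on $(-\infty,-1]$ and equal to $0$ on $[1,\infty)$.
For $n\ge1$, put $w_n:=2\lambda|u_{n+1}-1|$, and define
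\begin{align*}
K_n(t):=\sum_{m\ge1}2^{-m}\psi(\lambda^{-m}t-u_n),\qquad K:=H_0+\sum_{n\ge1}w_nK_n.
\end{align*}
The term with indices $(n,m)$ vanishes for $t\ge\lambda^m(u_n+1)$, so the double sum is locally finite.
Hence $K\in C^\infty(\R)$, $K'<0$, and $K(t)=t^{-N}$ for $t\ge1$.
For $t\in[\lambda(u_{n+1}-1),\lambda(u_n-1)]$, the term $(n,1)$ gives $K(t)\ge w_n/2\ge|t|$.

Shifting the index $m$ yields $2K_n(\lambda t)-K_n(t)=\psi(t-u_n)$.
Moreover, $2H_0(\lambda t)-H_0(t)$ equals $0$ for $t\ge1$ and $3$ for $t\le-1$.
Thus
\begin{align*}
\Delta(t):=2K(\lambda t)-K(t)
\end{align*}
is constant on every interval disjoint from $\bigcup_{n\ge0}[u_n-1,u_n+1]$.
By \eqref{eq:gaps}, it is constant on $[u,u+B+1]$ for each $u\in S$.

We next split the term $2K(\lambda t)$ into two different translates by averaging over a Bernoulli convolution \citep[see][]{peres2000}.
Let $\zeta_0,\zeta_1,\ldots$ be independent $\operatorname{Bernoulli}(1/2)$ variables, and define
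\begin{align*}
Y:=\sum_{m\ge0}\lambda^{-m}\zeta_m\in[0,B],\qquad H(t):=\E[K(t+Y)].
\end{align*}
Then $H\in C^\infty(\R)$, $H'<0$ and $K(t+B)\le H(t)\le K(t)$.
So $F=e^{-H}$ is a smooth link with the required tails.
We have $\lambda Y=\lambda\zeta_0+Y'$, where $Y'$ has the distribution of $Y$ and is independent of $\zeta_0$.
It follows that $2\E[K(\lambda t+\lambda Y)]=H(\lambda t)+H(\lambda t+\lambda)$, and hence
\begin{align*}
H(\lambda t)+H(\lambda t+\lambda)-H(t)=\E[\Delta(t+Y)].
\end{align*}
For $u\in S$, the right-hand side has the same value at $t=u$ and $t=u+1$.
Equating the left-hand sides and cancelling $H(\lambda u+\lambda)$, we obtain
\begin{align*}
F(u)F(\lambda u+2\lambda)=F(u+1)F(\lambda u)\qquad(u\in S).
\end{align*}
Both pairs have slopes $1$ and $\lambda\ne1$, and their coefficients differ.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\label{apx:log}

\begin{proof}
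For a function $f$, let $\mathcal Df(t):=f(t)+f(2t+2)-f(t+1)-f(2t)$.
The pairs with predictors $(u,2u+2)$ and $(u+1,2u)$ agree on the zero set $Z$ of $\mathcal DH$.
We construct $H$ so that $\mathcal DH$ changes sign rapidly.

Let $\chi\ge0$ be a $C^\infty$ function that vanishes outside $(-1,1)$ and satisfies $\sum_{m\in\Z}\chi(\cdot-m)=1$.
For large $t$, define
\begin{align*}
A(t):=\frac1{t\log^3t},\qquad
\ell(t):=\log_5\frac{\log t}{100},\qquad
\omega(t):=2A(t)\sum_{m\in\Z}\chi(\ell(t)-m)\sin(5^m\pi t).
\end{align*}
Only indices with $|m-\ell(t)|<1$ contribute, and these are positive for large $t$.
The amplitudes $2A(t)\chi(\ell(t)-m)$ have derivatives $O(A(t)/t)$, uniformly in $m$.
Therefore
\begin{align*}
|\omega'(t)|\le2\pi\,5^{\ell(t)+1}A(t)+O(A(t)/t)=\frac{\pi/10+o(1)}{t\log^2t}.
\end{align*}
Thus, for a large enough $t_0$, the function $H(t):=1/\log t+\omega(t)$ satisfies $0<H<1$ and $H'<0$ on $[t_0,\infty)$, and it tends to zero.
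Set $H(t):=\log|t|$ for $t\le-3$ and join the two pieces.
This gives a smooth link, and $Z\supset(-\infty,-4]$.

The function $g(t):=1/\log t-1/\log(2t)$ satisfies $|g'|\le2A$.
The contribution of $1/\log t$ to $\mathcal DH(t)$ is $g(t)-g(t+1)$, which is therefore at most $2A(t)$ in absolute value.
Since $5^m$ is odd, we have $\omega(t+1)=-\omega(t)+O(A(t)/t)$.
Using this relation twice gives $\omega(2t+2)=\omega(2t)+O(A(t)/t)$.
Hence
\begin{align}
\label{eq:osc}
|\mathcal DH(t)-2\omega(t)|\le3A(t)\qquad\text{for all large }t.
\end{align}

Fix a large $t$, put $k:=\lfloor\ell(t)\rfloor$, and consider the points $t_j:=(j+1/2)5^{-k}\ge t$ with $j\in\Z$.
Every index $m$ contributing to $\omega(t_j)$ satisfies $m\ge k$.
As $5^{m-k}\equiv1\pmod4$, we have $\sin(5^m\pi t_j)=(-1)^j$, and so $\omega(t_j)=2(-1)^jA(t_j)$.
By \eqref{eq:osc}, $\mathcal DH(t_j)$ has sign $(-1)^j$.
Consequently,
\begin{align*}
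\rho_Z(t)\le2\cdot5^{-k}\le1000/\log t.
\end{align*}

For each of the points $\pm\sqrt n$, $n\ge1$, select a nearest point of $Z$.
The selected points form a locally finite set $S\subset Z$ with $\rho_S(u)=O(1/\log|u|)$.
Lemma~\ref{lem:analytic} makes the link analytic.
Finally, $\rho_{\sigma S}(u)=\sigma\rho_S(u/\sigma)$ for $\sigma>0$, so rescaling the covariate by a small $\sigma$ brings the upper limit below $\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lattice}}
\label{apx:lattice}

\begin{proof}
Let $G:=-\log F_0$ and $h:=\min\{\eta,1\}/8$.
The intervals $V_m:=(m/2-h,\,m/2+2h)$, $m\in\Z$, have disjoint closures, and the indices $2n$ and $4n+1$, $n\in\Z$, are all different.
Choose $\delta_n>0$ smaller than the decrease of $G$ over each of $V_{2n}$ and $V_{4n+1}$.
Modify $G$ inside these intervals to obtain $H\in C^\infty(\R)$ with $H'<0$ and
\begin{align*}
H(n)-H(n+h)=\delta_n=H(2n+\tfrac12)-H(2n+\tfrac12+h)\qquad(n\in\Z).
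\end{align*}
The pairs with predictors $(u,\,2u+\frac12+h)$ and $(u+h,\,2u+\frac12)$ then agree on $\Z$.
Since each $V_m$ has length $3h<\eta$, we have $G(t+\eta)<H(t)<G(t-\eta)$ for all $t$.
Apply Lemma~\ref{lem:analytic} with a function $\delta$ small enough to preserve these strict inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}
\label{apx:ident}

Assume \eqref{eq:main}.
Let $\mu$ be the measure with $\mu([s,t])=H(s)-H(t)$.
It is positive on every nondegenerate interval, finite on right half-lines and infinite on left half-lines.
Let $I(u)$ be the closed interval between $T_1(u)$ and $T_3(u)$, and let $J(u)$ be the closed interval between $T_2(u)$ and $T_4(u)$.
By \eqref{eq:main}, for $u\in S$,
\begin{align}
\label{eq:windows}
\mu(I(u))=\mu(J(u)),\qquad\sgn\{T_3(u)-T_1(u)\}=\sgn\{T_2(u)-T_4(u)\}.
\end{align}
For $\lambda>1$ and $0<c<C$, each point lies in a bounded number of the intervals $[c\lambda^n,C\lambda^n]$, so
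\begin{align}
\label{eq:overlap}
\sum_{n\ge0}\mu([c\lambda^n,C\lambda^n])<\infty.
\end{align}

We begin with slopes of opposite signs.

\begin{lemma}
\label{lem:opposite}
Suppose that $a_1,a_3>0$ and $a_2,a_4<0$.
Under (G2), we have $(a_1,a_2)=(a_3,a_4)$.
Under (G3), we have $(T_1,T_2)=(T_3,T_4)$.
\end{lemma}

\begin{proof}
Suppose that $a_1\ne a_3$, say $a_1<a_3$, and fix $\lambda\in(1,a_3/a_1)$.
By (G2), there exist $u_n\in S$ with $u_n=-\lambda^n(1+o(1))$.
For large $n$, consecutive intervals $I(u_n)$ overlap.
They therefore cover a left half-line, and $\sum_n\mu(I(u_n))=\infty$.
On the other hand, $J(u_n)\subset[c\lambda^n,C\lambda^n]$ for some $0<c<C$ and all large $n$.
This contradicts \eqref{eq:windows} and \eqref{eq:overlap}.
Thus $a_1=a_3$, and replacing $u$ by $-u$ gives $a_2=a_4$.

Now assume (G3) and $b_1\ne b_3$.
Choose $0<\tau<|b_1-b_3|/a_1$ and $u_n\in S$ with $u_n=-n\tau+o(1)$.
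Again the intervals $I(u_n)$ cover a left half-line.
The intervals $J(u_n)$ have a fixed length and centers $|a_2|\tau n+O(1)$.
They lie in a right half-line and have bounded overlap, so $\sum_n\mu(J(u_n))<\infty$, which contradicts \eqref{eq:windows}.
Hence $T_1=T_3$, and \eqref{eq:windows} gives $T_2=T_4$.
\end{proof}

The next two lemmas handle positive slopes.

\begin{lemma}
\label{lem:slopes}
Suppose that $0<a_1\le a_2$ and $0<a_3\le a_4$.
If (G2) and (P) hold, or if $\rho_S$ is bounded, then $(a_1,a_2)=(a_3,a_4)$.
\end{lemma}

\begin{proof}
Since $S$ is unbounded on both sides, \eqref{eq:windows} implies $\sgn(a_3-a_1)=\sgn(a_2-a_4)$.
If the conclusion fails, we may therefore assume, after interchanging the two pairs, that $a_1<a_3\le a_4<a_2$.
Put
\begin{align*}
\alpha_j:=\log a_j,\qquad p:=\alpha_3-\alpha_1>0,\qquad q:=\alpha_2-\alpha_4>0,\qquad\phi_\pm(s):=H(\pm e^s).
\end{align*}
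The function $\phi_+$ decreases to $0$, and $\phi_-$ increases to $\infty$.
If $u\in S$ is nearest to $\pm e^s$, then
\begin{align*}
T_j(u)=\pm a_je^s\left[1+O\bigl(\{1+\rho_S(\pm e^s)\}e^{-s}\bigr)\right].
\end{align*}
Thus, for large $s$, we have $\bigl|\log|T_j(u)|-s-\alpha_j\bigr|\le\delta(s)$ for a non-increasing function $\delta$ tending to zero.
If $\rho_S$ is bounded, we can take $\delta(s)=O(e^{-s})$.
By \eqref{eq:main} and monotonicity, whenever $s$ is large and $\eps\ge\delta(s)$,
\begin{align}
\phi_-(s+\alpha_2-\eps)-\phi_-(s+\alpha_4+\eps)&\le\phi_-(s+\alpha_3+\eps)-\phi_-(s+\alpha_1-\eps),\label{eq:lower}\\
\phi_+(s+\alpha_1+\eps)-\phi_+(s+\alpha_3-\eps)&\le\phi_+(s+\alpha_4-\eps)-\phi_+(s+\alpha_2+\eps).\label{eq:upper}
\end{align}

\emph{Lower tail.}
Fix $\eps\in(0,q/2)$ and a large $s_0$ with $\delta(s_0)\le\eps$.
Integrating \eqref{eq:lower} over $[s_0,R]$ gives, as $R\to\infty$,
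\begin{align*}
\int_{R+\alpha_4+\eps}^{R+\alpha_2-\eps}\phi_-(s)\,ds\le\int_{R+\alpha_1-\eps}^{R+\alpha_3+\eps}\phi_-(s)\,ds+O(1).
\end{align*}
Let $m_R:=\phi_-(R+\alpha_4+\eps)$.
Since $\alpha_3\le\alpha_4$, the last inequality implies $(q-2\eps)m_R\le(p+2\eps)m_R+O(1)$.
As $m_R\to\infty$ and $\eps$ is arbitrarily small, we obtain $q\le p$.

\emph{Upper tail.}
Let $M(v):=p^{-1}\int_v^{v+p}\phi_+(s)\,ds$, which is positive and decreases to zero.
For large $v$, put $\eps:=\delta(v-\alpha_1-1)<\min\{1,p/4\}$.
Integrate \eqref{eq:upper} over $s\ge v-\alpha_1-\eps$.
The boundary terms at infinity vanish because $\phi_+\to0$.
With $v':=v+\alpha_4-\alpha_1-2\eps\ge v+p/2$, and using $q\le p$, we obtain
\begin{align*}
\int_v^{v+p-2\eps}\phi_+(s)\,ds\le\int_{v'}^{v'+q+2\eps}\phi_+(s)\,ds\le\int_{v'}^{v'+p+2\eps}\phi_+(s)\,ds.
\end{align*}
The average of $\phi_+$ over an interval decreases when either endpoint moves to the right.
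Hence $(p-2\eps)M(v)\le(p+2\eps)M(v+p/2)$, and so
\begin{align}
\label{eq:ratio}
M(v+p/2)\ge\{1-4\delta(v-\alpha_1-1)/p\}\,M(v).
\end{align}
We iterate \eqref{eq:ratio} along $v_0+np/2$ for a large $v_0$.
The factors tend to $1$, so $M$ does not decay exponentially.
This contradicts (P), which gives $M(v)=O(e^{-\kappa v})$.
If instead $\rho_S$ is bounded, the infinite product of the factors is positive, which contradicts $M(v)\to0$.
\end{proof}

\begin{lemma}
\label{lem:intercepts}
Suppose that $0<a_1=a_3<a_2=a_4$.
If (G3) and (P) hold, or if (G4) holds, then $(b_1,b_2)=(b_3,b_4)$.
\end{lemma}

\begin{proof}
Otherwise, by \eqref{eq:windows}, we may assume that $h:=b_3-b_1>0$ and $b_2-b_4>0$.
The affine map $T_4\circ T_1^{-1}$ has slope $\lambda:=a_2/a_1>1$, so it has a fixed point $t_*$.
Replace $F$ by $F(t_*+h\,\cdot)$ and the covariate by $t=\{T_1(u)-t_*\}/h$.
The hypotheses are preserved, and \eqref{eq:windows} becomes
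\begin{align*}
\mu([t,t+1])=\mu(\lambda[t,t+q])\qquad(t\in S),
\end{align*}
where $q:=(b_2-b_4)/(\lambda h)>0$.
Let $0\le\eps<\min\{1,q\}/2$.
For any real $t$ with $\rho_S(t)\le\eps$, comparison with a nearest point of $S$ yields
\begin{align*}
\mu([t+\eps,t+1-\eps])&\le\mu(\lambda[t-\eps,t+q+\eps]),\\
\mu(\lambda[t+\eps,t+q-\eps])&\le\mu([t-\eps,t+1+\eps]).
\end{align*}
Put $L:=q+2$.
For an interval $A=[v,w]$, write $A^+:=[v-L,w+L]$, and suppose that $\rho_S\le\eps$ on $A^+$.
Integrate the first inequality over $t\in[v-1,w]$ and the second over $t\in[v-q,w]$.
By Fubini's theorem,
\begin{align}
(1-2\eps)\,\mu(A)&\le(q+2\eps)\,\mu(\lambda A^+),\label{eq:out}\\
(q-2\eps)\,\mu(\lambda A)&\le(1+2\eps)\,\mu(A^+).\label{eq:in}
\end{align}

\emph{Lower tail.}
Fix a small $\eps>0$, choose $w$ with $\rho_S\le\eps$ on $(-\infty,w+L]$, and let $v\to-\infty$.
Then $\mu(\lambda A)=H(\lambda v)-H(\lambda w)$, and eventually $\mu(A^+)\le H(v-L)\le H(\lambda v)$.
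Since $H(\lambda v)\to\infty$, \eqref{eq:in} gives $q-2\eps\le1+2\eps$.
Thus $q\le1$.

\emph{Upper tail.}
Let $z:=\lambda L/(\lambda-1)$, take a large $v_0>z$, and define $A_0:=[v_0,v_0+1]$ and $A_{n+1}:=\lambda A_n^+$.
Explicitly,
\begin{align*}
A_n=[\,z+\lambda^n(v_0-z),\ \lambda^n(v_0+1+z)-z\,],
\end{align*}
so $\sum_n\mu(A_n)<\infty$ by \eqref{eq:overlap}.
Let $\eps_n$ be the maximum of $\rho_S$ on $A_n^+$.
By \eqref{eq:out} and $q\le1$,
\begin{align*}
\mu(A_{n+1})\ge(1-4\eps_n)\,\mu(A_n).
\end{align*}
Under (G3), we have $\eps_n\to0$, so the positive sequence $\mu(A_n)$ does not decay geometrically.
This contradicts (P), which gives $\mu(A_n)=O(\lambda^{-\kappa n})$.
Under (G4), we have $\eps_n=o(1/n)$, so $n\mu(A_n)$ is eventually non-decreasing.
This contradicts $\sum_n\mu(A_n)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Under (G1), the values of $\pi_{\beta,\gamma}$ on $S$ determine its limits at $-\infty$ and $\infty$.
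Writing $*$ for a number in $(0,1)$, these limits are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Signs & $[+,+]$ & $[-,-]$ & $[+,-]$ & $[+,0]$ & $[-,0]$ & $[0,0]$\\
Limits & $(0,1)$ & $(1,0)$ & $(0,0)$ & $(0,*)$ & $(*,0)$ & $(*,*)$\\
\bottomrule
\end{tabular}
\end{center}
The six cases are mutually exclusive, which proves (i).

The hypotheses of (ii) imply (G2) and (G1), and those of (iii) imply (G3) and the boundedness of $\rho_S$.
In particular, the two pairs have the same signs.
For the signs $[0,0]$, part (ii) is immediate and part (iii) makes no claim.
If exactly one slope in each pair is zero, label the predictors so that $a_2=a_4=0$.
The non-zero limit gives $F(b_2)=F(b_4)$, and then \eqref{eq:main} gives $T_1=T_3$.
Opposite signs are covered by Lemma~\ref{lem:opposite}.
In the remaining case, we may assume after a reflection that all slopes are positive.
Lemma~\ref{lem:slopes} then gives (ii), and for unequal slopes Lemma~\ref{lem:intercepts} gives (iii).
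\end{proof}

\subsection{Proof of Proposition~\ref{prop:equal}}
\label{apx:equal}

The proof uses exponential tilting, a device familiar from the integrated Cauchy functional equation \citep{lau1982}.

\begin{proof}
Let $F$ be exceptional.
By Theorem~\ref{thm:ident}(ii), all four slopes coincide.
By \eqref{eq:windows}, the intercepts can be labeled so that $b_1<b_3\le b_4<b_2$, and we have
\begin{align*}
H(t+b_1)-H(t+b_3)=H(t+b_4)-H(t+b_2)\qquad(t\in\R).
\end{align*}
Integrating over a right half-line and using $H(t)\to0$, we obtain
\begin{align}
\label{eq:conv}
\int k(v)H(t+v)\,dv=0\quad(t\in\R),\qquad k:=\mathbf 1_{[b_1,b_3)}-\mathbf 1_{[b_4,b_2)}.
\end{align}
Because $H$ is positive and strictly decreasing, \eqref{eq:conv} forces $b_2-b_4>b_3-b_1$.
Thus $\int k(v)e^{-cv}\,dv$ is negative at $c=0$.
It is positive for large $c$, so it vanishes at some $c>0$.
For this $c$, the Lipschitz function $W(v):=\int_{-\infty}^vk(r)e^{-cr}\,dr$ is positive on $(b_1,b_2)$ and zero elsewhere.
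Put $P(t):=e^{ct}H(t)$ and $Q(t):=\int W(r-t)P(r)\,dr$.
By \eqref{eq:conv},
\begin{align*}
Q'(t)=-e^{ct}\int k(v)H(t+v)\,dv=0.
\end{align*}
Hence the average of $H(t+v)$ over $v\in[b_1,b_2]$ with weight $W(v)e^{cv}$ equals $C_0e^{-ct}$ for a constant $C_0>0$.
By monotonicity, $H(t+b_2)\le C_0e^{-ct}\le H(t+b_1)$ for all $t$, which proves (i).

Suppose in addition that $1-F$ is log-concave.
The concave function $ct+\log\{1-F(t)\}$ is bounded on $[0,\infty)$ by (i), so it converges as $t\to\infty$.
Thus $P(t)\to C$ for some $C>0$.
The function $R:=P-C$ is bounded and continuous.
The integral $\int W(v)R(t+v)\,dv$ is constant in $t$ and tends to zero, so it vanishes identically.
The Fourier transform of $W$ is entire and not identically zero, and therefore the distributional Fourier transform of $R$ has locally finite support.

Let $\varphi$ be a Schwartz function whose Fourier transform has compact support.
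The Fourier transform of the bounded function $R*\varphi$ has finite support, so $R*\varphi$ is a finite sum of terms $c_je^{i\tau_jt}$ with real $\tau_j$.
This sum tends to zero as $t\to\infty$, and hence it is zero.
Since $\varphi$ is arbitrary, $R=0$, that is, $F(t)=\exp(-Ce^{-ct})$.
Conversely, for this link, $F(u+b_1)F(u+b_2)$ depends on the intercepts only through $e^{-cb_1}+e^{-cb_2}$, so the link is exceptional.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:analytic} and Corollary~\ref{cor:product}}
\label{apx:several}

We restrict the model to parallel lines and then match the labels, in the way that \citet{tomo2026a} match them across values of the discrete covariates.

\begin{lemma}
\label{lem:lift}
Suppose that $\beta_j\ne\gamma_j$ for some $j\ge1$.
Consider a family of lines parallel to the $j$th axis whose union affinely spans $\R^{d-1}$.
If $(\beta,\gamma)$ and $(\beta',\gamma')$ give the same unordered pair of affine functions on each line, then $[\beta,\gamma]=[\beta',\gamma']$.
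\end{lemma}

\begin{proof}
Comparing slopes on one line, we can label the second pair so that $\beta_j'=\beta_j$ and $\gamma_j'=\gamma_j$.
These slopes differ, so on every line of the family we must have $\beta'^\top x=\beta^\top x$ and $\gamma'^\top x=\gamma^\top x$.
The spanning assumption gives $\beta'=\beta$ and $\gamma'=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $(\beta',\gamma')$ agree with $(\beta,\gamma)$ on the support.
In case (a), the identity theorem extends the agreement from $\mathcal U_\xi\times\{\xi\}$ to $\R^r\times\{\xi\}$ for each $\xi\in\Xi$.
Choose a coordinate $j$ of $\tilde x^{(1)}$ with $\beta_j\ne\gamma_j$.
Since $\R$ satisfies (G4), Theorem~\ref{thm:ident}(iii) applies to every line in $\R^r\times\Xi$ parallel to that axis.
Lemma~\ref{lem:lift} gives $[\beta,\gamma]=[\beta',\gamma']$.

In case (b), the agreement extends to $\R^{d-1}$, and by case (a) we may assume that $\beta_{-0}=\gamma_{-0}\ne0$.
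Apply Proposition~\ref{prop:equal}(i) to all lines parallel to an axis $j$ with $\beta_j\ne0$.
At every $\tilde x$, the pair $(\beta'^\top x,\gamma'^\top x)$ then equals $(\beta^\top x,\gamma^\top x)$ or $(\gamma^\top x,\beta^\top x)$.
Each alternative holds on a possibly empty affine subspace.
These two subspaces cover $\R^{d-1}$, so one of them is the whole space, and $[\beta,\gamma]=[\beta',\gamma']$.
In both cases, analyticity was used only to extend the agreement beyond the open sets.

Finally, the expected log-likelihood at the true parameter lies in $[-\log2,0]$.
Its excess over the value at $(\beta',\gamma')$ is the expected Kullback--Leibler divergence between the two Bernoulli distributions.
This is nonnegative and vanishes only if $\pi_{\beta,\gamma}=\pi_{\beta',\gamma'}$ almost surely.
By continuity, the two pairs then agree on the support.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
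For sufficiency, choose $j\ge1$ with $\beta_j\ne\gamma_j$, and consider the lines parallel to the $j$th axis that meet the support.
Every $S_i$ is infinite, so these lines affinely span $\R^{d-1}$.
If $S_j$ satisfies (G3), Theorem~\ref{thm:ident}(iii) applies on each line.
If $S_j$ has an accumulation point and $F$ is analytic, agreement extends to each whole line, and the same theorem applies.
Lemma~\ref{lem:lift} completes the argument.

For necessity, suppose that $S_j$ violates the stated condition.
Apply Theorem~\ref{thm:counter}(iii) to the $j$th covariate and set all other slopes to zero.
In part (ii), $S_j$ is locally finite, so the link can be taken to be analytic.
\end{proof}

\end{document}
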